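\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof:}\ }{\hfill$\Box$\medskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}

\begin{document}

\title{\bf Sharp Bounds for Hierarchical Dirichlet Processes of Given Variance and Skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding a level to a Dirichlet process lowers both its large deviation rate function and its number of clusters. We determine how far a hierarchy can lower them when the prior variance and skewness are fixed and the depth and concentration parameters are otherwise free. A single random measure is extremal: one Dirichlet level followed by a period of Fleming--Viot drift. Its Laplace functional dominates that of every hierarchical Dirichlet process with the same base distribution, variance and skewness. For a nonatomic base, its expected number of clusters is a lower bound at every sample size. Both bounds are non-asymptotic and optimal. For a base of full support, we then find the least possible rate function at speed $\ga$ when the $\ell^1$ and $\ell^2$ norms of the reciprocal concentration parameters behave like $c_1/\ga$ and $c_2/\ga$, with $0<c_2<c_1$. It combines one relative entropy with a squared Bhattacharyya angle.

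\vspace*{.125in}\noindent{\bf Key words:} hierarchical Dirichlet process, Fleming--Viot process, Laplace functional, number of clusters, large deviations, relative entropy.

\vspace*{.125in}\noindent{\bf MSC2020-Mathematics Subject Classifications:} Primary: 60G57; Secondary: 60E15, 60F10, 62F15.
\end{abstract}

\section{Introduction}

The {\it hierarchical Dirichlet process} (HDP) of \cite{TJBB06} uses a draw from one Dirichlet process \cite{Fer73} as the base distribution of another. Repeating the construction gives a random measure with $L$ levels and concentration parameters $\alpha_1,\ldots,\alpha_L$. Whatever these are, its mean is the base distribution $\nu_0$ of the first level.

Feng \cite{Feng22} proved a large deviation principle for two levels whose concentration parameters grow at comparable speeds. The rate function is an infimum of two weighted relative entropies. He observed that it lies below the rate function of the Dirichlet process, linked this to the smaller number of clusters, and noted that each further level adds an entropy term. This raises the question of how small a hierarchy can make these two quantities. Extra levels also increase the variance, so the question needs a normalization. We fix the variance and the skewness. Remark~\ref{rem-two} explains why both are needed.

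The answer is given by a random measure $\Xi^*$, obtained by drawing one Dirichlet process and then running the Fleming--Viot process without mutation for a suitable time. For every HDP $\Xi$ with the given base, variance and skewness, and every bounded measurable $f$, we prove
\[
\EE\, e^{\langle \Xi,f\rangle}\le \EE\, e^{\langle \Xi^*,f\rangle}.
\]
We also construct hierarchies with exactly this variance and skewness that converge to $\Xi^*$. For nonatomic $\nu_0$ the same comparison gives the exact infimum of the expected number of clusters. For $\nu_0$ of full support it gives the least rate function in the regime (\ref{regime}), which contains the regime of \cite{Feng22} and places no bound on the depth.

Other work on the HDP includes its distribution theory \cite{CLOP19} and limit theorems for the homozygosity \cite{FP24} and the cluster counts \cite{FFP25}. These results concern a given hierarchy. For one level, Perrault et al.\ \cite{Per24} bound the Laplace functional at every value of the concentration parameter, and we borrow their reduction of moments to nested sets. Pavlichin and Weissman \cite{PW16} studied chains of equally weighted relative entropies and related long chains to Fisher geodesics. The same geometry is known to govern the Fleming--Viot process in small time \cite{Sch97,XZ05}. To our knowledge, the extremal property of $\Xi^*$ is new, even at the level of rate functions.

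The proof compares generators on an invariant cone of test functions, in the manner of \cite{CFG96}. Its starting point is an identity which represents the Dirichlet process, as its concentration parameter decreases, by a time-inhomogeneous version of the generalized Fleming--Viot processes of \cite{BLG03}. A different coupling of all concentration parameters, by fragmentation, appears in \cite{GP07}.

Section 2 defines the models and recalls the facts that we use. Section 3 contains the comparison of generators, the bounds for moments and clusters, and the large deviations.

\section{Preliminaries}

Let $E=[0,1]$. Write $C(E)$ and $B(E)$ for the continuous and the bounded Borel functions, $M_1(E)$ for the compact space of probability measures with the weak topology, and $\langle\mu,f\rangle=\int f\,d\mu$.

Fix $\nu_0\in M_1(E)$. Given $\ba=(\alpha_1,\ldots,\alpha_L)\in(0,\infty)^L$, put $\Xi_0=\nu_0$. Conditionally on the previous levels, let $\Xi_i$ be a Dirichlet process with concentration parameter $\alpha_i$ and base $\Xi_{i-1}$. The HDP is $\Xi_\ba=\Xi_L$. As in \cite{Feng22}, this is the random measure of a single group.

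Set
\[
\tau(\alpha)=\log\frac{\alpha+1}{\alpha},\qquad \sigma(\alpha)=\log\frac{(\alpha+1)^2}{\alpha(\alpha+2)}.
\]
The function $\sigma$ is a decreasing bijection of $(0,\infty)$. Denote its inverse by $\alpha(s)$, and let $h(s)=\tau(\alpha(s))$, $h(0)=0$. Differentiation gives
\begin{equation}\label{clock}
\alpha'(s)=-\tfrac12\,\alpha(s)(\alpha(s)+1)(\alpha(s)+2),\qquad h'(s)=\tfrac12(\alpha(s)+2).
\end{equation}
Thus $h$ is strictly concave, hence strictly subadditive. Also $h(s)\sim\sqrt s$ as $s\to0$. To each $\ba$ we attach numbers $\theta>0$ and $r\ge0$ by
\begin{equation}\label{inv}
\sigma(\theta)=\sum_{i=1}^L\sigma(\alpha_i),\qquad r=\sum_{i=1}^L\tau(\alpha_i)-\tau(\theta).
\end{equation}
Here $r=0$ exactly when $L=1$. Let $\cH(\theta,r)$ be the set of all $\ba$, of any finite length, that satisfy (\ref{inv}).

These two numbers encode the variance and the skewness. Indeed, $\Xi_\ba=\sum_j Z_j\delta_{\xi_j}$, where the $\xi_j$ are i.i.d.\ with law $\nu_0$ and independent of the weights. Let $p_k$ be the probability that $k$ draws from the weights give distinct indices. It is multiplicative over the levels, so
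\[
p_2=\prod_i\frac{\alpha_i}{\alpha_i+1}=e^{-\tau(\theta)-r},\qquad
p_3=\prod_i\frac{\alpha_i^2}{(\alpha_i+1)(\alpha_i+2)}=p_2^3\,e^{\sigma(\theta)}.
\]
For $f\in B(E)$ with $\langle\nu_0,f\rangle=0$,
\[
\EE\langle\Xi_\ba,f\rangle^2=(1-p_2)\langle\nu_0,f^2\rangle,\qquad
\EE\langle\Xi_\ba,f\rangle^3=(1-\tfrac32p_2+\tfrac12p_3)\langle\nu_0,f^3\rangle .
\]
By {\it fixing the variance and skewness} we mean fixing these two coefficients, which is the same as fixing $(\theta,r)$.

Let $\triangle_m$ be the set of probability vectors in $\mathbb R^m$, with vertices $e_1,\ldots,e_m$. Let $(X_t)$ be the Fleming--Viot process on $E$ without mutation or selection \cite{EK93}. The masses that it gives to the cells of a finite Borel partition form a Wright--Fisher diffusion on $\triangle_m$, with generator
\[
\cL=\frac12\sum_{i,j=1}^m y_i(\delta_{ij}-y_j)\frac{\partial^2}{\partial y_i\partial y_j}.
\]
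Take $X_0$ to be a Dirichlet process with concentration parameter $\theta$ and base $\nu_0$, and define
\[
\Xi^*_{\theta,r}=X_r .
\]

For nonatomic $\nu_0$, let $N_n(\ba)$ and $N_n^*$ be the numbers of distinct values, or clusters, in samples of size $n$ from $\Xi_\ba$ and $\Xi^*_{\theta,r}$. A sample from $X_r$ has $M_n(r)$ ancestors at time zero, where $M_n$ is the death process that starts at $n$ and jumps from $k$ to $k-1$ at rate $\binom k2$. The ancestors form a sample from $X_0$ \cite{EK93}. In both models the distinct values are i.i.d.\ with law $\nu_0$, given the clusters. Hence, for Borel sets $A$,
\begin{equation}\label{pgf}
\EE[\Xi_\ba(A)^n]=\EE[\nu_0(A)^{N_n(\ba)}],\qquad \EE[\Xi^*_{\theta,r}(A)^n]=\EE[\nu_0(A)^{N_n^*}].
\end{equation}

The relative entropy $H(\nu|\mu)$ equals $\int\log(d\nu/d\mu)\,d\nu$ if $\nu\ll\mu$ and is infinite otherwise. The {\it Bhattacharyya angle} is the metric
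\[
D(\nu,\mu)=\arccos\int_E\sqrt{d\nu\,d\mu}\ \in[0,\pi/2].
\]
The divergences $H$ and $1-\cos D$ are jointly convex and lower semicontinuous. They do not increase on passing to a finite partition, and they are the limits of their values along any refining sequence of finite partitions that generates the Borel sets \cite{LV87}. Since $\arccos^2$ is continuous, convex and decreasing on $[0,1]$, the function $D^2$ has the same properties.

We say that set functions $\Pi_\ga$ on $M_1(E)$ satisfy a {\it large deviation principle} (LDP) with speed $\ga$ and rate function $J$ if $J$ is lower semicontinuous and, for all Borel $G$,
\[
-\inf_{G^\circ}J\le\liminf_{\ga\to\infty}\frac1\ga\log\Pi_\ga(G)\le\limsup_{\ga\to\infty}\frac1\ga\log\Pi_\ga(G)\le-\inf_{\bar G}J .
\]
Suppose that $\nu_0$ has support $E$, $\ga=\max\{\alpha,\beta\}$, $\alpha/\ga\to a>0$ and $\beta/\ga\to b>0$. Theorem 3.3 of \cite{Feng22} then gives the LDP for $\Xi_{(\alpha,\beta)}$ with rate function
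\begin{equation}\label{feng}
J_{a,b}(\mu)=\inf_{\nu\in M_1(E)}\{aH(\nu_0|\nu)+bH(\nu|\mu)\}\le\min\{a,b\}\,H(\nu_0|\mu).
\end{equation}

\section{Extremal Results}

We first compare operators on polynomials, and then deduce the bounds for the random measures.

\subsection{Comparison of Generators}

Fix $m\ge2$ and $n\ge1$. All operators in this subsection act on the finite-dimensional space $\cP$ of polynomial functions of degree at most $n$ on $\triangle_m$.

Let $K_\alpha g(y)$ be the mean of $g$ under the Dirichlet distribution with parameter $\alpha y$. The formula for Dirichlet moments shows that $K_\alpha$ maps $\cP$ into itself and tends to the identity $I$ as $\alpha\to\infty$. Let $S_t=e^{t\cL}$ be the Wright--Fisher semigroup. For $0<z<1$ define the resampling step
\[
R_zg(y)=\sum_{i=1}^m y_i\,g((1-z)y+ze_i).
\]
It preserves $\cP$ because $\sum_i y_i=1$. By Taylor's formula,
\begin{equation}\label{taylor}
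R_z=I+z^2\cL+z^3T_z,
\end{equation}
where the operator $T_z$ is a polynomial in $z$.

\begin{lemma}\label{flow}
For every $\alpha>0$,
\[
-\alpha\,\frac{\partial K_\alpha}{\partial\alpha}=K_\alpha\int_0^1(R_z-I)\,\frac{(1-z)^\alpha}{z^2}\,dz .
\]
\end{lemma}

\begin{proof}
We apply both sides to $g\in\cP$ at a point $y$, which by continuity may be taken in the interior. Let $a_i=\alpha y_i$, and let $Y$ be Dirichlet with parameter $(a_1,\ldots,a_m)$. Both sides vanish on constants, so we may assume $\EE g(Y)=0$. Differentiating the density shows that the left side equals $\sum_ia_i\EE[g(Y)\log(1/Y_i)]$.

The change of variables $v=(1-z)u+ze_i$ in the Dirichlet integral gives
\[
(1-z)^\alpha\,\EE[Y_i\,g((1-z)Y+ze_i)]=\EE[g(Y)\,Y_i\,(1-z/Y_i)_+^{a_i}].
\]
Put $\chi_i(u)=1-(1-u)_+^{a_i}$. Since $\sum_iY_i=1$ and $\EE g(Y)=0$,
\[
(1-z)^\alpha K_\alpha(R_z-I)g(y)=-\sum_i\EE[g(Y)\,Y_i\,\chi_i(z/Y_i)].
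\]
For $0<\ep<1$,
\[
-\int_\ep^1Y_i\,\chi_i(z/Y_i)\frac{dz}{z^2}
=-\int_\ep^\infty\chi_i(u)\frac{du}{u^2}+Y_i+\int_\ep^{\ep/Y_i}\chi_i(u)\frac{du}{u^2}.
\]
After summation over $i$, the first two terms are nonrandom and contribute nothing. The last term lies between $0$ and $\max\{a_i,1\}\log(1/Y_i)$, and it tends to $a_i\log(1/Y_i)$ as $\ep\to0$. Dominated convergence completes the proof.
\end{proof}

Write $K(s)=K_{\alpha(s)}$ and $K(0)=I$. By Lemma~\ref{flow}, (\ref{clock}) and (\ref{taylor}), we have $K'(s)=K(s)\cA(s)$ for $s>0$, where, with $\alpha=\alpha(s)$,
\begin{equation}\label{gen}
\cA(s)=\frac{(\alpha+1)(\alpha+2)}2\int_0^1(R_z-I)\frac{(1-z)^\alpha}{z^2}\,dz=h'(s)\cL+\frac12\,\EE\,T_{\zeta_s}.
\end{equation}
Here $\zeta_s$ has the Beta$(2,\alpha(s)+1)$ distribution, which is stochastically increasing in $s$.

Let $\cC$ be either of the following closed convex cones in $\cP$.
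\begin{itemize}
\item[(C1)] The nonnegative linear combinations of monomials in the partial sums $x_k=y_1+\cdots+y_k$, $1\le k<m$.
\item[(C2)] For $m=2$, the polynomials in $x=y_1$ whose fourth derivative is nonnegative on $[0,1]$.
\end{itemize}
Write $\cM\preceq\cM'$ if $\cM g\le\cM'g$ pointwise for all $g\in\cC$. This relation is preserved under multiplication on the left by a Markov operator, and on the right by an operator that maps $\cC$ into itself.

\begin{lemma}\label{steps}
For either cone and $0<z<1$:
\begin{itemize}
\item[{\rm(a)}] $R_z$ maps $\cC$ into itself;
\item[{\rm(b)}] $T_w\preceq T_z$ for $0<w<z$;
\item[{\rm(c)}] $\cL R_z\preceq R_z\cL$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\bar z=1-z$. We prove (a) and (b) separately for the two cones.

\vspace{2mm}
{\bf Case 1:} the cone (C1). It suffices to take $g=u_0u_1\cdots u_{d-1}$, where $u_j=x_{k_j}$ and $k_0\le\cdots\le k_{d-1}$. The step $R_z$ picks $i$ with probability $y_i$ and replaces each $u_j$ by $\bar zu_j+z1_{\{i\le k_j\}}$. The product of these indicators over a nonempty set $V$ has mean $u_{\min V}$.

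Let $V$ now be a random subset of $\{0,\ldots,d-1\}$ that contains each index independently with probability $z$. Let $V'$ be $V$ with its least element, if any, removed. Expanding the product gives
\[
R_zg=\EE\prod_{j\notin V'}u_j ,
\]
a form of the lookdown rule of \cite{DK99}. This proves (a).

For (b) we may take $y$ in the interior. Set $\rho_j=(1-u_j)/u_j$, so that $\rho_0\ge\rho_1\ge\cdots>0$, and set $\rho_U=\prod_{j\in U}\rho_j$. For nonempty $U$ we have $P\{U\subset V'\}=z^{|U|}(1-\bar z^{\min U})$. Therefore
\[
\frac{R_zg}{g}=\EE\prod_{j\in V'}(1+\rho_j)=1+\sum_{U\neq\emptyset}\rho_U\,z^{|U|}(1-\bar z^{\min U}).
\]
For the sets $U=\{j\}$ and $U=\{l,j\}$ with $l<j$, use respectively
\[
1-\bar z^j=jz-z^2\sum_{0\le k<l<j}\bar z^k,\qquad 1-\bar z^l=z\sum_{0\le k<l}\bar z^k .
\]
Combining these terms with those for $U=\{k,l,j\}$ and comparing with (\ref{taylor}), we find
\[
\frac{T_zg}{g}=\sum_{k<l<j}\Big[\rho_k\rho_l\rho_j-\bar z^k\rho_j(1-\rho_l+\rho_k\rho_l)\Big]
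+\sum_{|U|\ge4}\rho_U\,z^{|U|-3}(1-\bar z^{\min U}).
\]
Since $1-\rho_l+\rho_k\rho_l\ge1-\rho_l+\rho_l^2>0$, every summand is nondecreasing in $z$. This proves (b).

\vspace{2mm}
{\bf Case 2:} the cone (C2). Here $R_zg(x)=xg(\bar zx+z)+(1-x)g(\bar zx)$. Its fourth derivative is
\[
\bar z^4\big[xg^{(4)}(\bar zx+z)+(1-x)g^{(4)}(\bar zx)\big]+4\bar z^3\big[g'''(\bar zx+z)-g'''(\bar zx)\big]\ge0,
\]
which gives (a). Let $\eta$ equal $1-x$ with probability $x$ and $-x$ otherwise. Then $R_zg(x)=\EE g(x+z\eta)$, so
\[
T_zg(x)=\frac12\int_0^1(1-v)^2\,\EE[\eta^3g'''(x+vz\eta)]\,dv .
\]
This has a nonnegative derivative in $z$, which gives (b).

\vspace{2mm}
It remains to prove (c). Fix $g\in\cC$, $y\in\triangle_m$ and $0<w<z$. Put $q=z+w-zw$ and
\[
\phi(u)=\sum_{i,j}y_iy_j\,g\big((1-q)y+(q-u)e_i+ue_j\big),\qquad0\le u\le q .
\]
From the definition of the steps,
\[
R_zR_wg(y)=z\phi(0)+(1-z)\phi(w),\qquad R_wR_zg(y)=w\phi(0)+(1-w)\phi(z).
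\]
We have $\phi^{(4)}\ge0$. For (C2) this is immediate. For a monomial in (C1), each summand is a product of nonnegative affine functions of $u$ whose slopes are all nonnegative or all nonpositive, and the claim follows from the product rule.

The function $\psi(v)=\phi(q/2+v)$ is even, so $\psi'(0)=\psi'''(0)=0$. Hence $\psi'$ is convex on $[0,q/2]$, and $\psi'(v)/v$ is nondecreasing there. Thus $\psi$ is a convex function of $v^2$. Equivalently, $\phi$ is a convex function of $u(q-u)$. At $u=0,z,w$ this variable equals $0$, $zw(1-z)$ and $zw(1-w)$. Convexity yields
\[
(1-w)\phi(z)\le(z-w)\phi(0)+(1-z)\phi(w).
\]
This says that $(R_w-I)R_z\preceq R_z(R_w-I)$. Divide by $w^2$ and let $w\to0$.
\end{proof}

\begin{theorem}\label{operator}
For either cone and every $\ba\in\cH(\theta,r)$,
\[
K_{\alpha_1}K_{\alpha_2}\cdots K_{\alpha_L}\preceq K_\theta S_r .
\]
\end{theorem}

\begin{proof}
Both $\cL$ and $\cA(s)$ are limits of finite nonnegative combinations of the operators $R_z-I$. The exponential of such a combination is a mixture of products of resampling steps. By Lemma~\ref{steps}(a), $S_t$ and $e^{t\cA(s)}$ therefore preserve $\cC$ for $t\ge0$. Lemma~\ref{steps}(c) then gives
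\[
R_zS_t-S_tR_z=\int_0^tS_{t-v}(R_z\cL-\cL R_z)S_v\,dv\succeq0 .
\]
Integrating in $z$,
\begin{equation}\label{comm}
S_t\cA(s)\preceq\cA(s)S_t .
\end{equation}

We claim that for $u,s>0$ and $t\ge0$,
\begin{equation}\label{merge}
K(u)\,S_t\,K(s)\preceq K(u+s)\,S_{t+h(u)+h(s)-h(u+s)} .
\end{equation}
For $0\le v\le s$ put
\[
t(v)=t+h(u)+h(v)-h(u+v)\ge0,\qquad W(v)=K(u+v)S_{t(v)}.
\]
For $v>0$, we use (\ref{gen}), Lemma~\ref{steps}(b) and (\ref{comm}) in turn to get
\begin{align*}
W'(v)&=K(u+v)\Big[h'(v)\cL+\tfrac12\EE\,T_{\zeta_{u+v}}\Big]S_{t(v)}\\
&\succeq K(u+v)\,\cA(v)\,S_{t(v)}\ \succeq\ W(v)\cA(v).
\end{align*}

Let $Q$ solve $Q'(v)=-\cA(v)Q(v)$ on $(0,s]$ with $Q(s)=I$. Each $Q(v)$ is a limit of products of operators $e^{\delta\cA(v')}$ with $\delta>0$, so it preserves $\cC$. The product $K(v)Q(v)$ has derivative zero and hence equals $K(s)$. Thus $Q(v)\to K(s)$ as $v\to0$, and $K(s)$ preserves $\cC$ too. Now
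\[
(WQ)'=(W'-W\cA)Q\succeq0 ,
\]
so $W(0)K(s)\preceq W(s)$. This is (\ref{merge}).

The theorem is trivial for $L=1$. To add a level, multiply the inequality for the first $L-1$ levels on the right by $K_{\alpha_L}$, and apply (\ref{merge}) with $s=\sigma(\alpha_L)$. The resulting parameters are those of (\ref{inv}).
\end{proof}

\subsection{Moments and Clusters}

\begin{theorem}\label{main}
Let $\nu_0\in M_1(E)$ and $\theta,r>0$. Then
\begin{equation}\label{sup}
\sup_{\ba\in\cH(\theta,r)}\EE F(\Xi_\ba)=\EE F(\Xi^*_{\theta,r})
\end{equation}
for each of the following functionals:
\begin{itemize}
\item[{\rm(i)}] $F(\mu)=\mu(A_1)\cdots\mu(A_n)$, for Borel sets $A_1\subset\cdots\subset A_n$;
\item[{\rm(ii)}] $F(\mu)=\langle\mu,f\rangle^n$, for $n\in\mathbb N$ and nonnegative $f\in B(E)$;
\item[{\rm(iii)}] $F(\mu)=e^{\langle\mu,f\rangle}$, for any $f\in B(E)$;
\item[{\rm(iv)}] $F(\mu)=\varphi(\mu(A))$, for a Borel set $A$ and $\varphi\in C^4[0,1]$ with $\varphi^{(4)}\ge0$.
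\end{itemize}
Moreover, one sequence in $\cH(\theta,r)$ approaches all these suprema, and along it $\Xi_\ba$ converges in distribution to $\Xi^*_{\theta,r}$.
\end{theorem}

\begin{proof}
For a Borel partition $\pi$ with $m$ cells, let $\pi(\mu)\in\triangle_m$ be the vector of their masses. For $g\in\cP$,
\[
\EE g(\pi(\Xi_\ba))=K_{\alpha_1}\cdots K_{\alpha_L}g(\pi(\nu_0)),\qquad
\EE g(\pi(\Xi^*_{\theta,r}))=K_\theta S_rg(\pi(\nu_0)).
\]
Theorem~\ref{operator}, applied with the cone (C1) to the partition $A_1,A_2\setminus A_1,\ldots,E\setminus A_n$, gives $\EE F(\Xi_\ba)\le\EE F(\Xi^*_{\theta,r})$ in case (i). For $f\ge0$,
\[
\langle\mu,f\rangle^n=\int_{[0,\infty)^n}\prod_{j=1}^n\mu\{f>t_j\}\,dt_1\cdots dt_n .
\]
The level sets are nested, so the inequality extends to (ii). For (iii), add a constant to make $f$ nonnegative and sum the exponential series. For (iv), use the cone (C2) and approximate $\varphi$ uniformly by polynomials with nonnegative fourth derivative.

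We now construct the sequence. Let $s=\sigma(\theta)$. For large integers $k$, consider the continuous function
\[
\ep\mapsto h(s-k\ep)+kh(\ep)-h(s),\qquad 0\le\ep\le4r^2/k^2 .
\]
It vanishes at $0$, and its value at the right endpoint tends to $2r$ as $k\to\infty$. So it equals $r$ at some $\ep_k>0$. This means that
\[
\ba^{(k)}=\big(\alpha(s-k\ep_k),\underbrace{\alpha(\ep_k),\ldots,\alpha(\ep_k)}_{k}\big)\in\cH(\theta,r).
\]
We have $k\ep_k\to0$, and hence $kh(\ep_k)\to r$. Since $T_z$ is bounded and $h(\ep)\sim\sqrt\ep$, (\ref{gen}) gives
\[
K(\ep)=I+\int_0^\ep K(v)\cA(v)\,dv=I+h(\ep)(\cL+o(1)),\qquad \ep\to0 .
\]
It follows that $K(s-k\ep_k)K(\ep_k)^k\to K_\theta S_r$ on $\cP$, for all $m$ and $n$. So $\pi(\Xi_{\ba^{(k)}})$ converges in distribution to $\pi(\Xi^*_{\theta,r})$ for every $\pi$. By uniform approximation with simple functions, the integrals of any finitely many functions in $B(E)$ converge jointly in distribution. This proves the remaining assertions.
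\end{proof}

\begin{corollary}\label{clusters}
Let $\nu_0$ be nonatomic and $\theta,r>0$. For every $n\ge1$,
\[
\inf_{\ba\in\cH(\theta,r)}\EE N_n(\ba)=\EE N_n^*=\EE\sum_{j=0}^{M_n(r)-1}\frac{\theta}{\theta+j},
\]
and the weights $Z_j$ of $\Xi_\ba$ satisfy
\[
\sup_{\ba\in\cH(\theta,r)}\EE\sum_jZ_j^n=P\{N_n^*=1\}=\EE\prod_{j=1}^{M_n(r)-1}\frac{j}{\theta+j}.
\]
\end{corollary}

\begin{proof}
By (\ref{pgf}) and Theorem~\ref{main}, $\EE x^{N_n(\ba)}\le\EE x^{N_n^*}$ on $[0,1]$, with equality at both endpoints. Comparing derivatives at $1$ gives $\EE N_n(\ba)\ge\EE N_n^*$. Comparing them at $0$ gives $\EE\sum_jZ_j^n=P\{N_n(\ba)=1\}\le P\{N_n^*=1\}$. Along $\ba^{(k)}$ these polynomials of degree at most $n$ converge pointwise, and so do their derivatives. The explicit expressions come from the P\'olya urn for $M_n(r)$ draws from $X_0$.
\end{proof}

\begin{remark}\label{rem-two}
The skewness constraint cannot be removed. Suppose that two random probability measures have the same first two moments and ordered Laplace functionals. Testing with $\pm\ep f$ shows that their third moments agree. But $\theta$ can vary while $\tau(\theta)+r$ stays fixed. So for nonatomic $\nu_0$, no law with the given mean and variance dominates all hierarchies of that variance.
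\end{remark}

\begin{remark}
For $\ba=(1,1)$ one has $\theta\approx0.512$ and $r\approx0.303$. Then $\EE N_4(\ba)=427/288\approx1.483$, while the lower bound is $\EE N_4^*\approx1.479$. On the other hand, $\Xi^*_{\theta,r}$ has finitely many atoms, so for nonatomic $\nu_0$ it is not itself an HDP of finite depth.
\end{remark}

\subsection{Large Deviations}

For $\kappa,t>0$ define
\begin{equation}\label{jstar}
J^*_{\kappa,t}(\mu)=\inf_{\nu\in M_1(E)}\Psi(\nu,\mu),\qquad
\Psi(\nu,\mu)=\kappa H(\nu_0|\nu)+\frac2t\,D(\nu,\mu)^2 .
\end{equation}
The function $\Psi$ is convex and lower semicontinuous on a compact set, so $J^*_{\kappa,t}$ is convex and lower semicontinuous. It governs the largest probability that any hierarchy in the class can give to an event.

\begin{theorem}\label{ldp}
Assume that $\nu_0$ has support $E$. Let $\theta_\ga,r_\ga>0$ satisfy $\theta_\ga/\ga\to\kappa$ and $\ga r_\ga\to t$, with $\kappa,t\in(0,\infty)$. Then both the laws of $\Xi^*_\ga=\Xi^*_{\theta_\ga,r_\ga}$ and the set functions
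\[
\overline\Pi_\ga(G)=\sup_{\ba\in\cH(\theta_\ga,r_\ga)}P\{\Xi_\ba\in G\}
\]
satisfy the LDP with speed $\ga$ and rate function $J^*_{\kappa,t}$.
\end{theorem}

\begin{proof}
{\bf Step 1:} small-time estimates. Under $P_x$, let $(Y_s)$ be the Wright--Fisher diffusion started at $x\in\triangle_m$. We show that for all $x,y\in\triangle_m$,
\begin{equation}\label{wf-up}
\lim_{\delta\to0}\limsup_{s\to0}\,s\log\sup_{|x'-x|<\delta}P_{x'}\{|Y_s-y|<\delta\}\le-2D(x,y)^2,
\end{equation}
and that for interior $x,y$ and $\delta>0$,
\begin{equation}\label{wf-low}
\liminf_{s\to0,\ x'\to x}s\log P_{x'}\{|Y_s-y|<\delta\}\ge-2D(x,y)^2 .
\end{equation}

For (\ref{wf-up}) we may assume $x\ne y$. Given $0<\lambda<1$, define for $v\in\triangle_m$
\[
\tilde v_i=\lambda v_i+\frac{1-\lambda}m,\qquad b(v)=\sum_i\sqrt{x_i\tilde v_i},\qquad\Phi(v)=\arccos(\lambda b(v)).
\]
The function $\Phi$ is smooth on the closed simplex. Since $\lambda v_i\le\tilde v_i$, the variance of the numbers $\partial_i\Phi(v)$ under the weights $v_i$ is at most
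\[
\frac{\lambda^4}{4(1-\lambda^2b^2)}\sum_iv_i\Big(\sqrt{x_i/\tilde v_i}-b\Big)^2
\le\frac{\lambda^3(1-b^2)}{4(1-\lambda^2b^2)}\le\frac14 .
\]
So the martingale part of $\Phi(Y_s)$ has quadratic variation at most $s/4$. The exponential martingale inequality gives, for $d>s\|\cL\Phi\|_\infty$ and every $x'$,
\[
P_{x'}\{\Phi(Y_s)-\Phi(x')\ge d\}\le\exp\{-2(d-s\|\cL\Phi\|_\infty)^2/s\}.
\]
As $\lambda\to1$ we have $\Phi(y)-\Phi(x)\to D(x,y)$, and (\ref{wf-up}) follows.

For (\ref{wf-low}), let $\omega$ be the path whose coordinatewise square root runs at constant speed, in unit time, along the shorter great circle arc from $\sqrt x$ to $\sqrt y$. This path stays in the interior. There the coefficients of the diffusion are smooth and nondegenerate, and the action of $\omega$ is
\[
\frac12\int_0^1\sum_i\frac{\dot\omega_i(u)^2}{\omega_i(u)}\,du=2D(x,y)^2 .
\]
Modify the coefficients away from $\omega$ to make them bounded and Lipschitz. This leaves the probability of a thin tube around $\omega$ unchanged. The Freidlin--Wentzell lower bound with varying initial point \cite[Theorem 5.6.12]{DZ98}, applied to $(Y_{su})_{0\le u\le1}$ and this tube, gives (\ref{wf-low}).

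\vspace{2mm}
{\bf Step 2:} the LDP for $\Xi^*_\ga$. Let $\pi$ be a finite partition of $E$ into nondegenerate intervals. Then $\pi(\nu_0)$ is an interior point, and the Dirichlet vector $\pi(X_0)$ satisfies the LDP with speed $\ga$ and rate function $\kappa H(\pi(\nu_0)|\cdot)$ \cite{DF98}.

Fix $\nu,\mu$ and $c<\Psi(\nu,\mu)$. Choose $\pi$, with no cut point at an atom of $\nu$ or $\mu$, so that
\[
\kappa H(\pi(\nu_0)|\pi(\nu))+\frac2tD(\pi(\nu),\pi(\mu))^2>c .
\]
The map $\pi(\cdot)$ is continuous at $\nu$ and $\mu$. By the Markov property and (\ref{wf-up}), some neighbourhood of $(\nu,\mu)$ contains $(X_0,X_{r_\ga})$ with probability at most $e^{-\ga c}$ for large $\ga$. Covering the compact set $M_1(E)\times\bar G$ by finitely many such neighbourhoods proves the upper bound.

For the lower bound, let $G$ be open, $\mu\in G$ and $\nu\in M_1(E)$. Choose $\pi$ and $\delta$ so that $|\pi(\mu')-\pi(\mu)|<2\delta$ implies $\mu'\in G$. For small $\ep>0$ the points
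\[
x=(1-\ep)\pi(\nu)+\ep\pi(\nu_0),\qquad y=(1-\ep)\pi(\mu)+\ep\pi(\nu_0)
\]
are interior, and $|y-\pi(\mu)|<\delta$. Restrict $\pi(X_0)$ to a small ball around $x$, use (\ref{wf-low}), and shrink the ball. This gives
\[
\liminf_{\ga\to\infty}\frac1\ga\log P\{\Xi^*_\ga\in G\}\ge-\kappa H(\pi(\nu_0)|x)-\frac2tD(x,y)^2\ge-\Psi(\nu,\mu).
\]
The last inequality uses convexity and monotonicity under partitions.

\vspace{2mm}
{\bf Step 3:} the LDP for $\overline\Pi_\ga$. For open $G$, the convergence in Theorem~\ref{main} and the portmanteau theorem give $\overline\Pi_\ga(G)\ge P\{\Xi^*_\ga\in G\}$ for each $\ga$. This yields the lower bound.

By Step 2 and Varadhan's lemma, for $f\in C(E)$,
\[
\lim_{\ga\to\infty}\frac1\ga\log\EE\,e^{\ga\langle\Xi^*_\ga,f\rangle}=\Lambda(f):=\sup_\mu\{\langle\mu,f\rangle-J^*_{\kappa,t}(\mu)\}.
\]
Convex duality \cite[Lemma 4.5.8]{DZ98} gives $J^*_{\kappa,t}(\mu)=\sup_{f\in C(E)}\{\langle\mu,f\rangle-\Lambda(f)\}$. So if $c<J^*_{\kappa,t}(\mu)$, then $\mu$ lies in an open set of the form $O=\{\mu':\langle\mu',f\rangle>\Lambda(f)+c\}$. By Markov's inequality and Theorem~\ref{main}(iii),
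\[
\overline\Pi_\ga(O)\le e^{-\ga(\Lambda(f)+c)}\,\EE\,e^{\ga\langle\Xi^*_\ga,f\rangle}=e^{-\ga c+o(\ga)} .
\]
The upper bound follows because $\overline\Pi_\ga$ is subadditive and $\bar G$ is compact.
\end{proof}

Now consider families $\ba=\ba(\ga)$, whose depth may depend on $\ga$ in any way, such that
\begin{equation}\label{regime}
\ga\sum_i\frac1{\alpha_i}\to c_1,\qquad\ga\Big(\sum_i\frac1{\alpha_i^2}\Big)^{1/2}\to c_2,\qquad0<c_2<c_1<\infty .
\end{equation}

\begin{theorem}\label{least}
Assume that $\nu_0$ has support $E$. If {\rm(\ref{regime})} holds and $\Xi_{\ba(\ga)}$ satisfies the LDP with speed $\ga$ and rate function $J$, then for every $\mu\in M_1(E)$,
\begin{equation}\label{lower}
J(\mu)\ge\inf_{\nu\in M_1(E)}\Big\{\frac{H(\nu_0|\nu)}{c_2}+\frac{2D(\nu,\mu)^2}{c_1-c_2}\Big\}.
\end{equation}
For all $0<c_2<c_1$ there is a family satisfying {\rm(\ref{regime})} for which the LDP holds with equality in {\rm(\ref{lower})} at every $\mu$.
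\end{theorem}

\begin{proof}
Put $\kappa=1/c_2$ and $t=c_1-c_2$, and define $\theta_\ga,r_\ga$ from $\ba(\ga)$ by (\ref{inv}). As $\alpha\to\infty$, $\tau(\alpha)\sim\alpha^{-1}$ and $\sigma(\alpha)\sim\alpha^{-2}$. Hence (\ref{regime}) is equivalent to $\theta_\ga/\ga\to\kappa$ and $\ga r_\ga\to t$, since either condition forces $\min_i\alpha_i\to\infty$. For an open ball $G$ around $\mu$, the LDP lower bound for $\Xi_{\ba(\ga)}$ and Theorem~\ref{ldp} give $J(\mu)\ge\inf_{\bar G}J^*_{\kappa,t}$. Shrinking the ball proves (\ref{lower}).

For the second assertion take $\theta_\ga=\kappa\ga$ and $r_\ga=t/\ga$. By Theorem~\ref{main} we can choose $\ba(\ga)\in\cH(\theta_\ga,r_\ga)$ so that the laws of $\Xi_{\ba(\ga)}$ and $\Xi^*_\ga$ are at Prokhorov distance less than $e^{-\ga^2}$. The LDP upper bound is inherited from $\overline\Pi_\ga$. If $G$ is an open ball and $G'$ is the concentric ball of half the radius, then for large $\ga$,
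\[
P\{\Xi_{\ba(\ga)}\in G\}\ge P\{\Xi^*_\ga\in G'\}-e^{-\ga^2}.
\]
The lower bound now follows from the LDP for $\Xi^*_\ga$.
\end{proof}

\begin{remark}
The two-level rate function $J_{a,b}$ satisfies {\rm(\ref{lower})} with $c_1=a^{-1}+b^{-1}$ and $c_2=(a^{-2}+b^{-2})^{1/2}$. This complements the upper bound in {\rm(\ref{feng})}. The right side of {\rm(\ref{lower})} is exactly the level to which deeper hierarchies with the same $c_1$ and $c_2$ can reduce $J_{a,b}$.
\end{remark}

\begin{remark}
Jensen's inequality gives $H\ge-2\log\cos D\ge D^2$. Together with the triangle and Cauchy--Schwarz inequalities, this gives the first inequality in
\[
\frac{2D(\nu_0,\mu)^2}{c_1+c_2}\le J^*_{1/c_2,\,c_1-c_2}(\mu)\le\frac{2D(\nu_0,\mu)^2}{c_1-c_2}.
\]
The second comes from taking $\nu=\nu_0$. The least rate function is therefore bounded, although $J_{a,b}(\mu)=\infty$ unless $\nu_0\ll\mu$. In particular, no positive multiple of $H(\nu_0|\mu)$ is a lower bound for all families satisfying {\rm(\ref{regime})}.
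\end{remark}

\begin{thebibliography}{99}

\bibitem{BLG03} Bertoin, J. and Le Gall, J.-F.: Stochastic flows associated to coalescent processes. {\it Probab. Theory Related Fields} {\bf 126}, (2003), 261--288.

\bibitem{CLOP19} Camerlenghi, F., Lijoi, A., Orbanz, P. and Pr\"unster, I.: Distribution theory for hierarchical processes. {\it Ann. Statist.} {\bf 47}, (2019), 67--92.

\bibitem{CFG96} Cox, J.T., Fleischmann, K. and Greven, A.: Comparison of interacting diffusions and an application to their ergodic theory. {\it Probab. Theory Related Fields} {\bf 105}, (1996), 513--528.

\bibitem{DF98} Dawson, D.A. and Feng, S.: Large deviations for the Fleming--Viot process with neutral mutation and selection. {\it Stoch. Proc. Appl.} {\bf 77}, (1998), 207--232.

\bibitem{DZ98} Dembo, A. and Zeitouni, O.: {\it Large Deviations Techniques and Applications}, 2nd edition. Springer, New York, 1998.

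\bibitem{DK99} Donnelly, P. and Kurtz, T.G.: Particle representations for measure-valued population models. {\it Ann. Probab.} {\bf 27}, (1999), 166--205.

\bibitem{EK93} Ethier, S.N. and Kurtz, T.G.: Fleming--Viot processes in population genetics. {\it SIAM J. Control Optim.} {\bf 31}, (1993), 345--386.

\bibitem{FFP25} Favaro, S., Feng, S. and Paguyo, J.E.: Asymptotic behavior of clusters in hierarchical species sampling models. arXiv:2501.09741, 2025.

\bibitem{Feng22} Feng, S.: Hierarchical Dirichlet process and relative entropy. arXiv:2210.13142, 2022.

\bibitem{FP24} Feng, S. and Paguyo, J.E.: Central limit theorems associated with the hierarchical Dirichlet process. arXiv:2404.16034, 2024.

\bibitem{Fer73} Ferguson, T.S.: A Bayesian analysis of some nonparametric problems. {\it Ann. Statist.} {\bf 1}, (1973), 209--230.

\bibitem{GP07} Gnedin, A. and Pitman, J.: Poisson representation of a Ewens fragmentation process. arXiv:math/0608307, 2006.

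\bibitem{LV87} Liese, F. and Vajda, I.: {\it Convex Statistical Distances}. Teubner, Leipzig, 1987.

\bibitem{PW16} Pavlichin, D.S. and Weissman, T.: Chained Kullback--Leibler divergences. In {\it Proc. IEEE International Symposium on Information Theory}, 2016.

\bibitem{Per24} Perrault, P., Belomestny, D., M\'enard, P., Moulines, \'E., Naumov, A., Tiapkin, D. and Valko, M.: A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621, 2024.

\bibitem{Sch97} Schied, A.: Geometric aspects of Fleming--Viot and Dawson--Watanabe processes. {\it Ann. Probab.} {\bf 25}, (1997), 1160--1179.

\bibitem{TJBB06} Teh, Y.W., Jordan, M.I., Beal, M.J. and Blei, D.M.: Hierarchical Dirichlet processes. {\it J. Amer. Statist. Assoc.} {\bf 101}, (2006), 1566--1581.

\bibitem{XZ05} Xiang, K.-N. and Zhang, T.-S.: Small time asymptotics for Fleming--Viot processes. {\it Infin. Dimens. Anal. Quantum Probab. Relat. Top.} {\bf 8}, (2005), 605--630.

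\end{thebibliography}

\end{document}
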